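# Bayesian Graph Clustering of Noise: A Phase Transition at the Cauchy Slab

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph clustering method of Banerjee, Akbani and Baladandayuthapani (2015) weights pairs of variables by model-averaged regression coefficients and reads clusters from the small eigenvalues of the normalized Laplacian. We ask what this Laplacian finds when the $p$ variables are independent. The answer is decided by the slab of the spike and slab prior. For a rescaled Student slab with $\nu$ degrees of freedom, the spectral gap converges to $1-\{(1-\nu)/(1-\nu+\sqrt2\,\nu)\}^{1/2}$ if $\nu<1$, and to $1$ if $\nu\ge1$. In the latter range the prior acts on a planted graph as an explicit degree regularizer, and the Cauchy slab detects the weakest signals. Without rescaling, the number of eigenvalues below $t$ is asymptotic to $\frac{t}{1-t}\frac{p}{2\log p}$, however large the sample size $n$. The same holds for the number of clusters selected by the DP-means objective. The results concern the exact posterior of the $p$ regressions and require only $\log p=n^{o(1)}$.

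## 1 Introduction

Groups of dependent variables, such as proteins in a common pathway, are often sought by estimating a network and then partitioning it. In large panels many variables belong to no group, and the strongest of their chance associations can resemble real structure. It is therefore important to know what a clustering procedure reports when there is little or nothing to find.

Banerjee, Akbani and Baladandayuthapani (2015) proposed a Bayesian procedure of this kind. They regress each variable on the others under a spike and slab prior, form edge weights from the posterior means, and cluster the Laplacian embedding of the resulting graph. Their consistency theorem assumes that every population degree is at least $(p/\log p)^{1/2}$, so it excludes isolated variables. Model averaging gives such variables small weights. The normalized Laplacian, however, is unchanged when all weights are multiplied by a constant, so small weights need not be harmless.

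The theory of spike and slab priors mainly concerns estimation and selection; see Johnstone and Silverman (2004), Ishwaran and Rao (2005) and Castillo et al. (2015). A prior on the inclusion probability corrects for multiplicity (Scott and Berger, 2010). Slab tails are also known to matter. Castillo and Mismer (2018) showed that the empirical Bayes posterior is suboptimal for a Laplace slab, but optimal for tails $|x|^{-1-\nu}$ with any $0<\nu<2$. These results do not describe the relative sizes of the null posterior means, on which the Laplacian depends.

The closest spectral results assume independent edges. Bordenave et al. (2011) found the limiting spectral distribution for i.i.d. heavy-tailed weights on the complete graph, and observed that localization on the largest edge closes the spectral gap. In sparse random graphs, stars govern the largest adjacency eigenvalue (Krivelevich and Sudakov, 2003), and dangling trees produce small Laplacian eigenvalues (Zhang and Rohe, 2018; Ducatez and Rivier, 2023). The usual remedy is to inflate the degrees by a tuning parameter (Chaudhuri et al., 2012; Amini et al., 2013; Le et al., 2017). Model-averaged weights fall outside these models. Their law changes with $n$ and $p$, and one false discovery at a vertex raises the other weights at that vertex.

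In this article we determine the extreme spectrum of the model-averaged Laplacian. We know of no earlier result on its null behavior. The main step shows that the estimated graph behaves like a random forest laid over a nearly uniform complete graph, whose strength is set by the prior. This yields an exact limit for the spectral gap, a detection threshold for weak clusters, and a count of spurious clusters.

Sections 2 and 3 describe the problem and the edge weights. Section 4 gives the spectral results, Section 5 their consequence for clustering, and Section 6 a discussion. All proofs are in the Appendix.

## 2 Inferential problem and preliminaries

We observe $n$ independent draws from $\mathrm N_p(0,\Omega^{-1})$, and write $X_i\in\mathbb R^n$ for the observations on variable $i$. Throughout, $p\to\infty$ and $n=n(p)$ satisfies
$$\log p=n^{o(1)}.\tag{2.1}$$
This allows $p$ to be any power of $n$ and places no upper bound on $n$. Our main case is $\Omega=I$, in which no group of variables is distinguished.

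For a weighted adjacency matrix $W=(w_{ij})$, let $d_i=\sum_jw_{ij}$, $D=\mathrm{diag}(d_i)$ and
$$L=I-D^{-1/2}WD^{-1/2}.$$
The eigenvalues of $L$ are $0=\mathrm{eig}_1(L)\le\dots\le\mathrm{eig}_p(L)$. For $t\in(0,1)$, let $N(t)$ be the number that are at most $t$. The Laplacian embedding at level $t$ maps variable $i$ to row $i$ of the $p\times N(t)$ matrix $\Phi$ of corresponding orthonormal eigenvectors. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\phi$ for the standard normal density.

## 3 Construction of the model-averaged graph

For each $i$, the working model is
$$X_i=n^{-1/2}\sum_{j\ne i}\theta_{ij}X_j+\epsilon_i,\qquad \epsilon_i\sim\mathrm N(0,\sigma_i^2I),$$
$$\theta_{ij}\mid u_i\overset{iid}\sim(1-u_i)\delta_0+u_iG,\qquad u_i\sim\mathrm U(0,1),\qquad\sigma_i^{-2}\sim\mathrm{Gamma}(\gamma_1,\gamma_2).$$
The regression coefficients are $\theta_{ij}/\sqrt n$. Let $g$ be a fixed, bounded, even density. We consider two scalings.

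**(R) Rescaled slab.** $G$ has density $g$, and $g(x)\sim c_g|x|^{-1-\nu}$ as $|x|\to\infty$ for some $c_g,\nu>0$.

**(F) Fixed slab.** $G$ has density $n^{-1/2}g(x/\sqrt n)$, and $g$ is continuous and positive at zero. Thus $g$ is the slab of the regression coefficient itself.

Banerjee et al. (2015) use the rescaling of Ishwaran and Rao (2005), with a normal slab whose precision is $\mathrm{Gamma}(a_1,a_2)$. This is (R) with a Student density and $\nu=2a_1$. Their displayed model and their Gibbs sampler differ in two details. We take the point-mass spike from the former, and the single inclusion probability per regression from the latter.

With $\hat\theta_{ij}$ the posterior mean, the weights are $w_{ii}=0$ and
$$w_{ij}=|\hat\theta_{ij}\hat\theta_{ji}|^{1/2}.$$
This is $\sqrt n$ times the estimated absolute partial correlation, and the factor cancels in $L$. The proofs also apply if $w_{ij}$ is set to zero when the two posterior means have opposite signs.

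## 4 Spectrum of the graph Laplacian

### 4.1 Determining the spectral gap

We begin with the rescaled prior. Define
$$s(\nu)=\Big(\frac{1-\nu}{1-\nu+\sqrt2\,\nu}\Big)^{1/2}\quad(0<\nu<1),\qquad s(\nu)=0\quad(\nu\ge1).$$

**Theorem 4.1.** *Assume $\Omega=I$ and (R). Then, in probability,*
$$\mathrm{eig}_2(L)\to1-s(\nu),\qquad\mathrm{eig}_p(L)\to1+s(\nu).$$
*If $\nu<1$ and $1-s(\nu)<t<1$, there is a constant $C$ such that $N(t)\ge p/(\log p)^C$ with probability tending to one.*

**Remark 4.2.** Noise produces no spurious outlying eigenvalue exactly when the slab is no heavier than Cauchy, that is, when $a_1\ge1/2$. As $a_1\to0$, the limiting gap tends to zero.

The formula has the following explanation. Measure weights in units of $\sqrt{2\log p}$. A false discovery has weight about $1$, and the remaining edges at a typical vertex have total weight $\nu/(1-\nu)$. One false discovery doubles the posterior mean of $u_i$, which multiplies this total by $\sqrt2$. The extreme eigenvalues come from large stars of false discoveries.

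### 4.2 Detection of weak clusters

Lighter slabs also suppress real structure. With $\zeta=\sqrt{2\log p}$ and $m=G*\phi$, put
$$b_p=\begin{cases}\nu\zeta/(1-\nu),&\nu<1,\\ \zeta\log\zeta,&\nu=1,\\ \dfrac{\nu\zeta^\nu}{2c_g}\displaystyle\int|zm(z)+m'(z)|\,dz,&\nu>1.\end{cases}$$
Fix a symmetric $k\times k$ matrix $\Gamma$ with zero diagonal and no zero row. Let $|\Gamma|$ be its entrywise absolute value and $\deg(i)$ the number of nonzero entries in row $i$. For $\mu>0$ define
$$\mathcal D_\mu=\mathrm{diag}\Big(\sum_j|\Gamma_{ij}|+\frac{b_p}{\mu}\sqrt{1+\deg(i)}\Big),\qquad\mathcal L_\mu=I_k-\mathcal D_\mu^{-1/2}|\Gamma|\mathcal D_\mu^{-1/2}.$$

**Theorem 4.3.** *Assume (R) with $\nu\ge1$. Let $\Omega=(I_k-\mu\Gamma/\sqrt n)\oplus I_{p-k}$, where $0<\mu\le(\log p)^C$ for a fixed $C$. Then, in probability,*
$$\max_i\big|\mathrm{eig}_i(L)-\mathrm{eig}_i(0\oplus\mathcal L_\mu\oplus I_{p-k-1})\big|\to0.$$

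**Remark 4.4.** The planted partial correlations are $\mu\Gamma_{ij}/\sqrt n$. If $\mu/b_p\to0$, the planted graph leaves no trace in the limiting spectrum. If $\mu/b_p\to\infty$, there is one vanishing eigenvalue for each of its components and one for all the isolated variables together. Among slabs without spurious outliers, Cauchy tails therefore give the lowest detection threshold, of order $(\log p/n)^{1/2}\log\log p$.

### 4.3 Small eigenvalues without rescaling

A fixed slab shrinks null coefficients more strongly. For clustering this turns out to be harmful.

**Theorem 4.5.** *Assume $\Omega=I$ and (F). For every fixed $t\in(0,1)$,*
$$N(t)=\{1+o_P(1)\}\,\frac{t}{1-t}\,\frac{p}{2\log p}.$$

The leading term involves neither $g$ nor $n$. In particular $\mathrm{eig}_k(L)\to0$ whenever $k=o(p/\log p)$, at any sample size satisfying (2.1).

## 5 Graph clustering using the Laplacian embedding

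The DP-means objective (Kulis and Jordan, 2012) is the within-cluster sum of squares of the rows of $\Phi$, plus $\lambda$ times the number of clusters. Banerjee et al. (2015) take $\lambda=1/2$.

**Corollary 5.1.** *Let $\Omega=I$ and fix $t,\lambda\in(0,1)$. Let $\hat k$ be the number of clusters in any global minimizer of the DP-means objective for the embedding at level $t$. Under (R) with $\nu\ge1$, $\Pr(\hat k=1)\to1$. Under (F),*
$$\hat k=\{1+o_P(1)\}\,\frac{t}{1-t}\,\frac{p}{2\log p}.$$

## 6 Summary and discussion

Model averaging regularizes the graph Laplacian by an amount that the slab determines. With a fixed slab, noise creates order $p/\log p$ clusters. With a rescaled slab heavier than Cauchy, spurious eigenvalues persist at a positive level. Lighter rescaled slabs remove them but raise the detection threshold. Within the Student family, the results support rescaling with $a_1=1/2$.

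The error terms in the proofs decay slowly, and we make no claim about numerical accuracy at moderate $p$. We have not treated continuous spikes, a separate inclusion probability for each coefficient, or planted graphs of growing size. Corollary 5.1 concerns global minimizers, which the greedy DP-means algorithm need not find.

## Appendix A: Proofs and auxiliary results

We first record a matrix inequality. Part (i) is the fractional form of the orientation theorem of Hakimi (1965). Orientations were used to bound spectral radii by Hayes (2006).

**Lemma A.1.** *Let $V$ be symmetric and nonnegative with zero diagonal. Call $(t_{ij})$ a splitting if $t_{ij}\ge0$ and $t_{ij}+t_{ji}=1$.*

*(i) If $\sum_{\{i,j\}\subset S}V_{ij}\le\sum_{i\in S}s_i$ for all vertex sets $S$, then some splitting has $\sum_jt_{ij}V_{ij}\le s_i$ for all $i$.*

*(ii) If $\rho\ge0$ and a splitting has $\rho\sum_jt_{ij}V_{ij}\le d_i-\sum_jV_{ij}$ for all $i$, then $\|D^{-1/2}VD^{-1/2}\|\le(1+\rho)^{-1/2}$.*

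*Proof.* For (i), apply the max-flow min-cut theorem, with each pair supplying $V_{ij}$ to its endpoints and vertex $i$ absorbing at most $s_i$. For (ii), note that $(1+\rho t_{ij})(1+\rho t_{ji})\ge1+\rho$. Hence, for every vector $f$,
$$\sum_id_if_i^2\ge\sum_{i<j}V_{ij}\{(1+\rho t_{ij})f_i^2+(1+\rho t_{ji})f_j^2\}\ge\sqrt{1+\rho}\,|f^TVf|.\qquad\square$$

### A.1 Notation

Until the proof of Theorem 4.3 we take $\Omega=I$. "Whp" means with probability tending to one. Constants $c,C>0$ may change from line to line, and error terms are uniform over vertices and edges. Let $Z\sim\mathrm N(0,1)$ and $\ell=\log p$.

Put $M=n^{1/(20+20\nu)}$, reading $\nu=0$ under (F). Then $M\le n^{1/20}$ and $G(|x|>M)\ge cn^{-1/20}$. By (2.1) we can choose $\Lambda=n^{o(1)}$ with
$$\log\Lambda/\log\ell\to\infty,\qquad\log\Lambda\le(\log\ell)^2.$$
The symbol $\varepsilon$ denotes a deterministic quantity of order $O(\Lambda^{-c})$ for some $c>0$. It absorbs any fixed power of $\ell$.

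Let $\Delta(z)=p\Pr(|Z|>z)$, and define $\zeta_0<\zeta_1$ by $\Delta(\zeta_0)=\Lambda$ and $\Delta(\zeta_1)=1/\Lambda$. By Mills' ratio, both have squares $2\ell+O(\log\Lambda)$.

Let $B=m/\phi$ be the Bayes factor of one normal observation, and let $\psi=B'/B=z+m'/m$. Since $B(z)=\int\cosh(\theta z)e^{-\theta^2/2}\,dG(\theta)$, both $B$ and $|\psi|$ are even and increase with $|z|$. Define
$$\kappa=\int_{|z|>\zeta_0}m,\qquad\chi=\frac{2\zeta m(\zeta)}\kappa,\qquad y=\frac B{p\kappa},\qquad x=\frac y\chi,$$
$$h=y|\psi|\,1_{\{|z|\le\zeta_0\}},\qquad\tau=\min(1,x)\,1_{\{|z|>\zeta_0\}},\qquad b=p\,\mathrm Eh(Z)=\frac1\kappa\int_{|z|\le\zeta_0}|\psi|m .$$

Under (R), $m(z)=\mathrm Eg(z-Z)$ and $m'(z)=-\mathrm E\{Zg(z-Z)\}$. Splitting at $|Z|=|z|/2$ and using dominated convergence gives $m(z)\sim g(z)$ and $\psi(z)-z\to0$ as $|z|\to\infty$. Under (F), dominated convergence gives $\sqrt n\,m(z)\to g(0)$ and $\psi(z)-z\to0$ uniformly on $|z|\le\zeta_1$. Integrating,
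$$\begin{aligned}&\text{(R):}&&\kappa\sim2c_g\zeta^{-\nu}/\nu,\qquad\chi\to\nu,\qquad b\sim b_p;\\&\text{(F):}&&1-\kappa\sim\chi\sim2g(0)\zeta/\sqrt n,\qquad b\sim\chi\zeta/2.\end{aligned}\tag{A.1}$$
In both cases,
$$\kappa\ge\ell^{-C},\qquad\chi\le C,\qquad\chi\zeta\le Cb,\qquad c\chi\le(1-\kappa)/\kappa\le Cb.\tag{A.2}$$
Uniformly on $[\zeta_0,\zeta_1]$ we have $m(z)\sim m(\zeta)$, so Mills' ratio gives
$$x(z)\sim\frac1{2\ell\Delta(z)}.\tag{A.3}$$
Also,
$$p\,\mathrm E\tau(Z)\le\frac{\int_{\zeta_0}^{\zeta_1}m}{\zeta m(\zeta)}+\frac1\Lambda\le\ell^{-1+o(1)}.\tag{A.4}$$

Let $U_i=X_i/\|X_i\|$ and define the *scores* $z_{ij}=\sqrt n\,U_i^TU_j$. Write $x_{ij}=x(z_{ij})$, and likewise for $y,h,\tau$. Let $\mathcal A$ be the event that $|z_{ij}|\le M/8$ and $|\|X_i\|^2/n-1|\le M/\sqrt n$ for all $i\ne j$. Standard tail bounds give $\Pr(\mathcal A^c)\le Cp^2e^{-cM^2}\le e^{-n^c}$.

### A.2 Reduction to a normal means posterior

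**Lemma A.2.**

*(i) The scores on the edges of a fixed forest are i.i.d., with a density $f_n\le(1+C/n)\phi$.*

*(ii) Fix $d\le M$ unit vectors $v_j$ whose pairwise inner products are at most $M/\sqrt n$ in absolute value. For $U$ uniform on the sphere, the density of $(\sqrt n\,U^Tv_j)_{j\le d}$ on $[-M,M]^d$ is $\{1+O(n^{-1/4})\}\prod_j\phi(z_j)$.*

*(iii) For a graph $F$ of maximum degree at most $M$ and functions $f_e\ge0$,*
$$\mathrm E\Big[1_{\mathcal A}\prod_{e\in F}f_e(z_e)\Big]\le\prod_{e\in F}2\,\mathrm Ef_e(Z).$$

*Proof.* If $\Psi$ is the Gram matrix of the $v_j$, the density in (ii) is
$$(2\pi)^{-d/2}\{1+O(d^2/n)\}(\det\Psi)^{-1/2}(1-z^T\Psi^{-1}z/n)_+^{(n-d-2)/2}.$$
Here $\|\Psi-I\|\le M^2/\sqrt n$ and $\|z\|^2\le M^3$. The logarithm of the density ratio is therefore $O(M^5/\sqrt n)$, proving (ii).

For $d=1$ the ratio is largest at $z^2=3$, which gives the bound in (i). Independence follows by removing leaves and using rotation invariance. For (iii), reveal the $U_i$ one at a time and apply (ii) to the earlier neighbors of each vertex. $\square$

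Consider the auxiliary model in which the $z_{ij}$, $j\ne i$, are independent $\mathrm N(\theta_{ij},1)$, with the same prior $\Pi$ on $\theta=(\theta_{ij})_{j\ne i}$. Let $q_{ij}$ be its posterior probability that $\theta_{ij}\ne0$. Its posterior mean is $q_{ij}\psi(z_{ij})$. Adding an index to a model of size $k$ multiplies the prior mass by $(k+1)/(p-1-k)\ge1/p$. Hence
$$\frac{q_{ij}}{1-q_{ij}}\ge\frac{B(z_{ij})}p\ge\frac c{p\sqrt n}.\tag{A.5}$$

**Lemma A.3.** *With probability at least $1-e^{-n^c}$, we have $\hat\theta_{ij}=q_{ij}\{\psi(z_{ij})+O(n^{-1/10})\}$ for all $i\ne j$. Consequently,*
$$w_{ij}=\sqrt{q_{ij}q_{ji}}\,\{|\psi(z_{ij})|+O(n^{-1/10})\}.\tag{A.6}$$

*Proof.* Fix $i$ and drop it from $\theta_{ij}$ and $z_{ij}$. After integrating out $\sigma_i$, the likelihood ratios against $\theta=0$ in the two models are
$$\mathcal R(\theta)=\Big(1+\frac Q{2\gamma_2+\|X_i\|^2}\Big)^{-n/2-\gamma_1},\qquad\tilde{\mathcal R}(\theta)=e^{\theta^Tz-\|\theta\|^2/2},$$
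where $Q=\|X_i-n^{-1/2}\sum_j\theta_jX_j\|^2-\|X_i\|^2$.

Let $\Theta_0$ consist of the vectors with at most $n^{1/10}$ nonzero entries and $\|\theta\|_\infty\le M$. On $\mathcal A$, for $\theta\in\Theta_0$,
$$Q=-2\theta^Tz+\|\theta\|^2+O\{(\|\theta\|_1M^2+\|\theta\|_1^2M)/\sqrt n\},\qquad|Q|\le Cn^{1/5}.$$
Thus $\mathcal R=\{1+O(n^{-3/20})\}\tilde{\mathcal R}$ on $\Theta_0$.

We control the complement by a testing argument in the manner of Schwartz (1965). We claim that
$$\mathrm E\Big[1_{\mathcal A}\int_{\Theta_0^c}(1+\|\theta\|_\infty)(\mathcal R+\tilde{\mathcal R})\,d\Pi\Big]\le e^{-n^c}.\tag{A.7}$$

Restricting $\sigma_i^2$ to $[1,1+1/n]$ shows that the marginal density of $X_i$ at $\theta=0$ is at least $c/n$ times its true density. Therefore $\mathrm E[1_{\mathcal A}\mathcal R(\theta)]\le Cn\sup_\sigma\Pr_{\theta,\sigma}(\mathcal A)$, where $X_i$ now follows the working model and the other columns remain standard normal. The part of $\Theta_0^c$ with $\|\theta\|_\infty\le M$ has prior mass at most $(1-cn^{-1/20})^{n^{1/10}}\le e^{-cn^{1/20}}$.

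Suppose instead that $r=|\theta_j|=\|\theta\|_\infty>M$. Under $\Pr_{\theta,\sigma}$ we can write $X_i=\theta_jX_j/\sqrt n+s\eta$, with $s>0$ and $\eta$ standard normal and independent of $X_j$. Split $\eta$ into its coordinate $\eta_1$ along $X_j$ and the remainder $\eta_\perp$. The event $\mathcal A$ forces $s|\eta_1|\ge r/2$ and $s\|\eta_\perp\|\le\sqrt{2n}$. Hence
$$\Pr\nolimits_{\theta,\sigma}(\mathcal A)\le\mathrm E\,e^{-r^2\|\eta_\perp\|^2/(16n)}=\Big(1+\frac{r^2}{8n}\Big)^{-(n-1)/2}\le\frac{C\sqrt n\,e^{-cM^2}}{1+r}.$$
This proves (A.7) for $\mathcal R$.

By Lemma A.2(i), $\mathrm E[1_{\mathcal A}\tilde{\mathcal R}(\theta)]\le\prod_{\theta_j\ne0}\omega(\theta_j)$, where $\omega(t)=(1+C/n)\Pr(|Z+t|\le M/8)$. We have
$$\int\omega\,dG\le1-cn^{-1/20},\qquad\int_{|t|>M}(1+|t|)\,\omega\,dG\le e^{-cM^2}.$$
So $\tilde{\mathcal R}$ contributes at most $(1+M)e^{-cn^{1/20}}+pe^{-cM^2}$, and (A.7) follows.

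By Markov's inequality, the integrals in (A.7) are at most $e^{-n^c}$ for all $i$, with the stated probability. In particular the posterior means exist. Both normalizing constants are at least $\Pi(\theta=0)=1/p$, so by (A.5) the set $\Theta_0^c$ changes either posterior mean by $o(q_{ij}/n)$. On $\Theta_0$ we have $|\theta_j|\le M1_{\{\theta_j\ne0\}}$. Replacing $\mathcal R$ by $\tilde{\mathcal R}$ there changes the mean by $O(n^{-3/20}Mq_{ij})=O(n^{-1/10}q_{ij})$. $\square$

### A.3 Structure of the estimated graph

Call an edge *light* if $|z_{ij}|\le\zeta_0$, and *large* otherwise. A large edge is *medium* if $x_{ij}\le\ell^{-2/3}$, and *heavy* otherwise. By (A.4), an edge is heavy with probability at most $\ell^{-1/3+o(1)}/p$, under either $\phi$ or $f_n$. Let $H=(h_{ij})$, with zero diagonal, and let $J=p^{-1}\mathbf 1\mathbf 1^T$.

**Lemma A.4.** *The following hold whp.*

*(a) Every vertex $i$ has at most $4\Lambda$ large edges, and $\sum_{j\,\mathrm{large}}\min(1,4\ell y_{ij})\le\ell/2$.*

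*(b) For every $i$, $\sum_{j\,\mathrm{light}}y_{ij}=\{1+O(\varepsilon)\}(1-\kappa)/\kappa$ and $\sum_jh_{ij}=\{1+O(\varepsilon)\}b$.*

*(c) $\|H-bJ\|\le\varepsilon b$.*

*(d) For every vertex set $S$, the medium edges inside $S$ satisfy $\sum x_e\le\ell^{-2/3}|S|$.*

*(e) The heavy edges form a forest. With $r_e=(|z_e|-\zeta_1)_+$, every subtree $T$ of it satisfies $\sum_{e\in T}r_e\le\zeta$.*

*Proof.* (a) The scores in one row are i.i.d. A sum of independent $[0,1]$ variables with mean $a$ exceeds $t$ with probability at most $(ea/t)^t$. The two sums have means at most $\{1+o(1)\}\Lambda$ and $\ell^{o(1)}$, the latter by (A.4). Both failure probabilities are $o(1/p)$.

(b) The means are as stated by Lemma A.2(ii). By (A.2) and (A.3), each summand is at most $C/\Lambda$ times the mean of its sum. A relative deviation of $\Lambda^{-1/3}$ therefore has probability at most $2e^{-c\Lambda^{1/3}}$.

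(c) Let $\bar h=\mathrm Eh_{12}=\{1+O(n^{-1/4})\}b/p$, and let $H^0$ have off-diagonal entries $h_{ij}-\bar h$ and zero diagonal. Averaging over a uniformly random vertex set $S$ gives $\mathrm E\|H^0\|\le4\max_S\mathrm E\|H^0_{S,S^c}\|$.

We use Rudelson's inequality in the following form (Vershynin, 2012, Theorem 5.48). If a matrix $A$ with at most $p$ rows and columns has independent rows $A_i$ with common second moment matrix $\Sigma$, then
$$\mathrm E\|A\|^2\le C\big(p\|\Sigma\|+\ell\,\mathrm E\max_i\|A_i\|^2\big).$$
Condition on $(U_j)_{j\notin S}$, so that the rows of $H^0_{S,S^c}$ are i.i.d. If all scores within $S^c$ are at most $M$ in absolute value, Lemma A.2(ii) shows that the off-diagonal entries of $\Sigma$ are $O(n^{-1/4}\bar h^2)$. Its diagonal entries are at most $Cb\bar h/\Lambda$. Thus $p\|\Sigma\|\le\varepsilon b^2$.

On the event in (b), the squared row norms are at most $Cb^2/\Lambda$. Both exceptional events have probability smaller than every power of $1/p$, and always $\|H^0\|\le Cpb$. Hence $\mathrm E\|H^0\|\le\varepsilon b$, and Markov's inequality gives (c).

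(d) Let $v_e=\ell^{2/3}x_e$ on medium edges and $v_e=0$ elsewhere. Then $v_e\in[0,1]$, and its Gaussian mean is at most $\delta/p$ with $\delta=\ell^{-1/4}$. For $|S|=k$ take $s=p/(\delta k)$, and use $s^{v_e}\le1+sv_e$.

Expand $\prod_{e\subset S}(1+sv_e)$. On the event in (a), only graphs of maximum degree at most $4\Lambda\le M$ contribute. By Lemma A.2(iii), the expectation of the product on that event and $\mathcal A$ is at most $\exp(k^2s\delta/p)=e^k$. So, on these events, $\sum_{e\subset S}v_e>k$ has probability at most $(e/s)^k$. The union bound over $S$ is at most $\sum_{k\ge1}(e^2\delta)^k\to0$.

(e) By Lemma A.2(iii), the expected number of heavy cycles on $\mathcal A$ is at most $\sum_{k\ge3}(2\ell^{-1/3+o(1)})^k\to0$.

Next, $\Pr(|Z|>\zeta_1+r)\le e^{-\zeta_1r}/(p\Lambda)$. Hence $\delta'=p\,\mathrm E[1_{\{e\text{ heavy}\}}\exp(\zeta r_e/2)]\to0$. There are at most $(ep)^{k+1}$ trees with $k$ edges, so Lemma A.2(i) gives
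$$\mathrm E\sum_{T\text{ heavy}}\exp\Big(\frac\zeta2\sum_{e\in T}r_e\Big)\le ep\sum_{k\ge1}(e\delta')^k=o(p).$$
A single tree violating (e) would contribute more than $e^{\zeta^2/2}=p$. $\square$

Let $\alpha_i^2$ be $p\kappa$ times the posterior mean of $u_i$ in the auxiliary model. The marginal likelihood of $u_i$ is the one studied by Johnstone and Silverman (2004). We need its posterior mean up to an error $O(\varepsilon)$ on this scale.

**Lemma A.5.** *Suppose row $i$ satisfies (b), and satisfies (a) with the weaker bounds $5\Lambda$ and $\ell$. Then*
$$\alpha_i^2=1+\sum_{j\,\mathrm{large}}q_{ij}+O(\varepsilon),\qquad\alpha_i^2\le C\ell.\tag{A.8}$$
*Moreover $q_{ij}\le(1+\varepsilon)\alpha_i^2y_{ij}$ for all $j$. If $y_{ij}\le1/\Lambda$, as holds for light edges, then $q_{ij}=\{1+O(\varepsilon)\}\alpha_i^2y_{ij}$.*

*Proof.* Drop the index $i$; expectations in this proof are posterior expectations. The density of $v=p\kappa u$ on $[0,p\kappa]$ is proportional to $\pi(v)=\prod_j(1+vc_j)$, where $c_j=y_j-1/(p\kappa)$. By (a) and (b), $\sum_{\rm light}c_j=-1+O(\varepsilon)$.

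The ratio $c_j/(1+vc_j)$ is at most $c_j$, and also at most $\min(y_j,1/v)$. Use the first bound for light edges and the second for large ones. For $v\ge4\ell$ this gives
$$(\log\pi)'(v)\le-1+\varepsilon+\tfrac14\le-\tfrac12.$$
The same holds if one factor with $c_j<0$ is omitted, since then $|c_j|\le1/(p\kappa)$.

Any positive $f$ with this bound on its logarithmic derivative satisfies $\int v^2f\le C\ell^2\int_0^{8\ell}f$. Since $1+vc_j\ge1/2$ on $[0,8\ell]$, both $\mathrm Ev^2$ and $\mathrm E\{v^2/(1+vc_j)\}$ are at most $C\ell^2$. In particular $\alpha^2\le C\ell$. Now
$$q_j=y_j\,\mathrm E\frac v{1+vc_j}=y_j\Big(\alpha^2-c_j\,\mathrm E\frac{v^2}{1+vc_j}\Big).$$
Thus $q_j\le y_j(\alpha^2+\varepsilon)$ always, and $q_j=y_j\{\alpha^2+O(\varepsilon)\}$ if $y_j\le1/\Lambda$.

Beta-binomial conjugacy gives $(p+1)\mathrm Eu=1+\sum_jq_j$. The left side is $\alpha^2/\kappa+O(\varepsilon)$. The light edges contribute $\alpha^2(1-\kappa)/\kappa+O(\varepsilon)$ to the right side. Subtracting proves (A.8). Hence $\alpha^2\ge1-\varepsilon$, which gives the multiplicative bounds. $\square$

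By Lemma A.5, (A.2) and (A.6),
$$q_{ij}\le C\alpha_i^2\tau_{ij}\ \text{ on large edges},\qquad w_{ij}\le C\sqrt\ell\,\alpha_ib\,x_{ij}\ \text{ on medium edges}.\tag{A.9}$$
Let $d_i^0$ be the total weight of the light edges at $i$. Let $W^{\rm hv}$ retain the heavy entries of $W$, and put $K=D^{-1/2}W^{\rm hv}D^{-1/2}$, where $D$ is the full degree matrix.

**Proposition A.6.** *Whp, $d_i^0\ge(1-\varepsilon)b\alpha_i$ for every $i$. All but $\varepsilon p$ vertices, which we call regular, have $d_i^0=\{1+o(1)\}b\alpha_i$. Furthermore,*
$$\|I-L-J-K\|=o(1).\tag{A.10}$$

*Proof.* On light edges, $w_{ij}=\alpha_i\alpha_j\{h_{ij}+O(\varepsilon)y_{ij}\}$. By Lemma A.4(b) and (A.2), the error matrix has absolute row sums at most $\varepsilon b$. Thus
$$d_i^0=\alpha_i\sum_jh_{ij}\alpha_j+O(\varepsilon b),\tag{A.11}$$
which gives the lower bound on $d_i^0$.

By Lemma A.4(c), the light part of $W$ is within $\varepsilon b$ of $(b/p)\alpha\alpha^T$ in norm. Applying it to $\mathbf 1$ shows that $d_i^0=b\bar\alpha\alpha_i+O(\varepsilon b)$ outside a set of $\varepsilon p$ vertices, where $\bar\alpha=p^{-1}\sum_i\alpha_i$.

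By (A.8) and (A.9),
$$\sum_j\tau_{ij}\le2\ell^{-1/4}\quad\Longrightarrow\quad\alpha_i=1+o(1).\tag{A.12}$$
By (A.4), the expected fraction of vertices violating the premise is at most $\ell^{-3/4+o(1)}$. Each has $\alpha_i\le C\sqrt\ell$. Hence $\bar\alpha\to1$ in probability, which proves the claim on regular vertices.

By Lemmas A.4(d) and A.1(i), the medium edges have a splitting with $\sum_jt_{ij}x_{ij}\le\ell^{-2/3}$. Then (A.9) gives $\sum_jt_{ij}w_{ij}\le C\ell^{-1/6}d_i^0$. By Lemma A.1(ii), the normalized medium part has norm $o(1)$. Therefore $I-L=\xi\xi^T+K+o(1)$ in norm, where $\xi_i=\alpha_i\{b/(pd_i)\}^{1/2}$.

Finally, $\|\xi\|^2\le(1+\varepsilon)\bar\alpha=1+o(1)$. By (A.4), all but $o(p)$ vertices are regular and satisfy $\sum_j\tau_{ij}\le\ell^{-2/3}$. Such a vertex has no heavy edge, and has $\alpha_i\sim1$ and $d_i\sim b$ by (A.9). Hence $p^{-1/2}\mathbf 1^T\xi\ge1-o(1)$, and so $\|\xi-p^{-1/2}\mathbf 1\|\to0$. $\square$

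Fix $k\ge1$. Let $E\subset(\zeta_0,\infty)$ be an interval of heavy values such that $\Delta_E=p\Pr(|Z|\in E)$ lies in $[\ell^{-C},1]$. An *$E$-star* is an ordered tuple $(i_0,\dots,i_k)$ of distinct vertices with $|z_{i_0i_r}|\in E$ for $1\le r\le k$. It is *clean* if each of its vertices $i$ is regular and satisfies $\sum\tau_{ij}\le\ell^{-2/3}$, the sum running over the edges at $i$ that are not in the star.

**Lemma A.7.** *Whp there are $\{1+o(1)\}p\Delta_E^k$ $E$-stars, and all but a fraction $\ell^{-3/10}$ of them are clean. A clean star is a component of the heavy forest. For each of its vertices, with sums over the edges of the star,*
$$\alpha_i^2\sim1+\sum_jq_{ij},\qquad d_i\sim b\alpha_i+\sum_jw_{ij}.\tag{A.13}$$

*Proof.* The expected count is $\{1+o(1)\}p\Delta_E^k$ by Lemma A.2. Vertex-disjoint stars are independent. Two intersecting stars on $v$ vertices in total contain a spanning tree, so both occur with probability $O(p^{1-v})$. The variance is therefore $O(p)$, and Chebyshev's inequality gives the count.

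A star, together with the edges from one of its vertices to all vertices outside it, forms a tree. By Lemma A.2(i) and (A.4), the sum of $\tau$ over those edges exceeds $\ell^{-2/3}$ with conditional probability at most $\ell^{-1/3+o(1)}$. By Lemma A.2(iii), the expected number of stars with a large edge between two leaves is $O(\Lambda)$ on $\mathcal A$. Whp no vertex has more than $\ell$ edges with $|z|\in E$, so irregular vertices meet at most $\varepsilon p$ stars. Markov's inequality now gives the fraction of clean stars.

The last assertions follow from the definition of a heavy edge, (A.8) and (A.9). $\square$

### A.4 Proofs of the main results

**Proof of Theorem 4.1.** Put $\rho=\sqrt2\,b/\zeta$. By (A.1), $(1+\rho)^{-1/2}\to s(\nu)$. Since $B/p=\kappa\chi x$, it follows from (A.3), (A.5) and monotonicity that
$$\Delta(|z_{ij}|)\le\kappa/\ell^2\quad\Longrightarrow\quad q_{ij}=1-o(1).\tag{A.14}$$
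This covers every edge with $|z_{ij}|>\zeta_1$.

*Upper bound.* Let $T$ be a subtree of the heavy forest. If some edge of $T$ has $r_e>0$, root $T$ at an endpoint of that edge. Otherwise root it anywhere. For a vertex $i$ with parent $j$, (A.8) gives $\alpha_i^2\ge(1-\varepsilon)2q_{ij}$. By (A.6),
$$w_{ij}\le\sqrt{q_{ij}}\,(\zeta_1+1)+r_{ij}\le\{1+o(1)\}\frac{\zeta\alpha_i}{\sqrt2}+r_{ij}.$$
The $r_e$ sum to at most $\zeta$ by Lemma A.4(e). If this sum is positive, the root has $\alpha^2\ge2-o(1)$ by (A.14), so the sum is at most $\{1+o(1)\}\zeta\alpha_{\rm root}/\sqrt2$. In either case,
$$\sum_{e\in T}w_e\le\{1+o(1)\}\frac\zeta{\sqrt2}\sum_{i\in T}\alpha_i\le\frac{1+o(1)}\rho\sum_{i\in T}d_i^0 .$$
Every vertex set induces a disjoint union of subtrees. Lemma A.1 therefore gives $\|K\|\le s(\nu)+o(1)$. Since $J$ is positive semidefinite of rank one, (A.10) shows that every eigenvalue of $L$ except the first is within $s(\nu)+o(1)$ of $1$. This completes the proof for $\nu\ge1$.

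*Lower bound.* Let $\nu<1$ and fix $k$. Apply Lemma A.7 with $E=\{z\le\zeta_1:\Delta(z)\le\kappa/\ell^2\}$. Whp there are at least $p\ell^{-C}$ disjoint clean stars, where $C$ depends on $k$. By (A.14) and (A.6), their edges have weight asymptotic to $\zeta$. By (A.13),
$$d_{\rm leaf}\sim\zeta(1+\rho),\qquad d_{\rm center}\sim\zeta\big\{k+\rho\sqrt{(k+1)/2}\big\}.$$
Each star is a diagonal block of $K$, with extreme eigenvalues
$$\pm\Big[\frac k{(1+\rho)\{k+\rho\sqrt{(k+1)/2}\}}\Big]^{1/2}+o(1).$$
For large fixed $k$ these are arbitrarily close to $\pm s(\nu)$. Adding $J$ changes the number of eigenvalues in a half-line by at most one. Hence (A.10) gives both limits and the bound on $N(t)$. $\square$

**Proof of Theorem 4.5.** Call an edge *strong* if $\Delta(|z_{ij}|)\le\ell^{-3/4}$. By (A.3), strong edges are heavy, and all other edges have $x_{ij}\le\ell^{-1/4}$. By Lemma A.7 with $k=1$, at most $p\ell^{-3/4-3/10}=o(p/\ell)$ strong edges fail to be clean. The expected number of edges with $|z_{ij}|>\zeta_1$ is $O(p/\Lambda)$. Let $\mathcal B$ be the set of endpoints of edges of these two kinds. Then $|\mathcal B|=o(p/\ell)$ whp.

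For $i\notin\mathcal B$, every edge at $i$ has $y_{ij}\le C\chi\Lambda\le n^{-1/3}$. Lemmas A.4(a) and A.5 then give $\alpha_i\sim1$ and $q_{ij}\sim y_{ij}$. By (A.6) and (A.1), a heavy edge outside $\mathcal B$ has
$$w_{ij}\sim\chi x_{ij}\zeta\sim2bx_{ij}.$$

Delete the rows and columns of $K$ indexed by $\mathcal B$. By (A.13), each remaining strong edge is a $2\times2$ block with eigenvalues
$$\pm\frac{2x_{ij}}{1+2x_{ij}}+o(1).\tag{A.15}$$
The other remaining edges form a forest with weights at most $Cb\ell^{-1/4}$. Root its trees and assign each edge to its child endpoint. Lemma A.1(ii) shows that this part has norm $o(1)$.

By (A.3), the condition $2x_{ij}/(1+2x_{ij})\ge1-t$ amounts to
$$\Delta(|z_{ij}|)\le\{1+o(1)\}\frac t{(1-t)\ell}.$$
Lemma A.7 counts each edge twice, so there are $\{1+o_P(1)\}\frac t{1-t}\frac p{2\ell}$ such edges. By interlacing, deleting $\mathcal B$ and adding $J$ alter eigenvalue counts by $o(p/\ell)$. The $o(1)$ errors in (A.10) and (A.15) are absorbed by the continuity of $t/(1-t)$. $\square$

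**Proof of Corollary 5.1.** We use the trace form of the objective (Kulis and Jordan, 2012). Let $P=\Phi\Phi^T$ and $N=N(t)$. For a partition into $k$ clusters, let $Q$ be the projection onto vectors that are constant on clusters. Since $\mathrm{tr}(PQ)\le\min(N,k)$, the objective is
$$N-\mathrm{tr}(PQ)+\lambda k\ \ge\ \lambda N+\min(\lambda,1-\lambda)|k-N|.\tag{A.16}$$

Under (R) with $\nu\ge1$, we have $\|I-L-J\|\to0$. Hence $N=1$ whp and $\|P-J\|\to0$. The single cluster has objective $\lambda+o(1)$, while every other partition has objective at least $2\lambda$.

Under (F), fix $0<t'<t$. Take the $N'$ blocks in (A.15) whose positive eigenvalue is at least $1-t'$. For each, the normalized indicator $f$ of its two vertices is an eigenvector of $K$, and $\|Jf\|\to0$. By (A.10), $\|Lf-sf\|=o(1)$ for some $s\le t'$. Hence $\|Pf\|^2=1-o(1)$.

Use these pairs as clusters and put all other vertices in one further cluster. The objective is at most $N-\{1-o(1)\}N'+\lambda(N'+1)$. The limit of $N'/N$ tends to one as $t'\uparrow t$, so the minimum is at most $\lambda N+o_P(N)$. Now (A.16) gives $\hat k/N\to1$. $\square$

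**Proof of Theorem 4.3.** We first transfer the auxiliary results to the planted model. Its likelihood ratio against $\Omega=I$ has second moment
$$\{\det\Omega/\det(2\Omega-I)^{1/2}\}^n\le e^{C\mu^2}.$$
Since $\mu^2=n^{o(1)}$, the Cauchy–Schwarz inequality shows that Lemma A.3 still holds whp.

The last $p-k$ variables follow the null model, and for each $i\le k$ the scores $(z_{ij})_{j>k}$ are i.i.d. with density $f_n$. So the proof of Lemma A.4 gives (a) and (b) for all rows restricted to columns $j>k$. It also gives (c), (d) and (e) on the last $p-k$ vertices. By (A.4), whp
$$\sum_{i\le k<j}\tau_{ij}\le\ell^{-2/3}.\tag{A.17}$$

Restoring the first $k$ rows and columns has the following effects:

- The sums in (a) increase by at most $k$.
- The sums in (b) change by a relative amount $O(1/\Lambda)$.
- The norm in (c) increases by $O(b/\sqrt\Lambda)$, which bounds the Euclidean norms of the added rows.
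- The bound in (d) holds with an extra constant factor.

The expectation bounds from (A.4) remain valid for the rows $i>k$. Hence Lemma A.5 and Proposition A.6 hold with the same proofs.

By (A.17), no heavy edge joins the first $k$ vertices to the others. Thus $K=K_1\oplus K_2$, with $K_1$ of order $k$. The upper bound in the proof of Theorem 4.1 gives $\|K_2\|\to0$.

We next show that $d_i^0\sim b\alpha_i$ for $i\le k$. For $j>k$, the event $\sum_{j'>k}\tau_{jj'}>\ell^{-1/4}$ is independent of $z_{ij}$ and has probability at most $\ell^{-3/4+o(1)}$. Since $\alpha_j\le C\sqrt\ell$, the vertices for which it occurs contribute $o_P(b)$ to $\sum_jh_{ij}\alpha_j$. The vertices $j\le k$ contribute $O(\varepsilon b)$. All others have $\alpha_j\sim1$ by (A.12) and (A.17). The claim follows from (A.11).

For distinct $i,j\le k$ we have $z_{ij}=\mu\Gamma_{ij}+O_P(1)$. By passing to subsequences, it suffices to treat two cases.

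If $\mu=O(\zeta)$, the corresponding weights are $O(\zeta)=o(b)$ whp. Then $K_1\to0$ and $\mathcal L_\mu\to I_k$.

If $\mu/\zeta\to\infty$, the pairs with $\Gamma_{ij}=0$ are light whp. The other pairs are heavy, with $q_{ij}\to1$ and $w_{ij}\sim\mu|\Gamma_{ij}|$ by (A.14) and (A.6). From (A.8), (A.9) and (A.17),
$$\alpha_i^2\to1+\deg(i),\qquad d_i\sim\mu\sum_j|\Gamma_{ij}|+b_p\sqrt{1+\deg(i)}.$$

In both cases $\|K_1-(I_k-\mathcal L_\mu)\|\to0$. Finally, $J$ is within $o(1)$ of the projection onto the indicator of the last $p-k$ vertices. The theorem follows from (A.10) and Weyl's inequality. $\square$
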